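# An N log N Lower Bound for One–Way Nested Iteration in Wavelet–Discretized Elliptic Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested iteration with conjugate gradient (CG) steps in wavelet coordinates is a standard way to solve elliptic control problems with $N$ unknowns to energy norm accuracy at linear cost. For piecewise linear wavelets and controls in $L_2$, the discretization is one order more accurate than that. We show that this extra order cannot be obtained at linear cost by solvers of this type.

We work on the unit cube in any dimension, with tensor product wavelets of order two, worst case targets in $L_2$, and control norms $H^{-t}$, $0\le t<1/2$. We consider schemes with bounded coefficients which visit each level once and treat the adjoint equation through products with the current stiffness matrix. If the control error and the residual of the design equation are $\mathcal O(h^{2-t})$ on each of the last few levels, such a scheme needs at least $cN\log N$ operations. This order is attained.

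For a single elliptic equation, we construct $L_2$ data for which the initial guess has $L_2$ error $\mathcal O(h^2)$, while every Krylov iterate of degree at most $c\log N$ with a sufficiently reduced residual has error at least $h^{3/2+\varepsilon}$. Here the coefficients are arbitrary, and the exponent $3/2$ is sharp.

**Keywords:** Control problem, biorthogonal spline–wavelets, nested iteration, Krylov subspace method, $L_2$ error, lower bound.

**MSC classification:** 65F10, 65K10, 65N55, 65T60.

## 1 Introduction

Multilevel and wavelet preconditioners [BPX, DK] give elliptic stiffness matrices uniformly bounded condition numbers. A fixed number of CG steps then reduces the energy error by a fixed factor, and nested iteration reaches the discretization error in the energy norm at linear cost.

Burstedde and Kunoth [BK] apply this principle to linear–quadratic control problems in which state and control may be measured in a range of Sobolev norms. Their algorithm NIICG passes once through the levels. It runs an outer CG iteration for the control and inner CG iterations for the state and the adjoint state. For piecewise linear wavelets, all tolerances on level $j$ are proportional to $h=2^{-j}$, whichever norms appear in the cost functional.

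These norms are usually weaker than the energy norm. For the classical $L_2$ functional, the discrete control has error $\mathcal O(h^2)$. For controls in $H^{-t}$, the corresponding order is $h^{2-t}$. One may expect that tighter tolerances give this order at linear cost, because the matrices are well conditioned and the error has to decrease only by a constant factor per level.

We prove that this expectation is false for $t<1/2$. The results hold on the unit cube for wavelets of order two with the usual tensor product structure in the interior, and they concern worst case data in $L_2$.

The first result, Theorem 4.1, treats one elliptic equation on one level. It exhibits data for which the coarse grid solution has $L_2$ error $\mathcal O(h^2)$. Every Krylov iterate of degree at most $c\log N$ that reduces the residual below a fixed fraction of its initial size has error at least $h^{3/2+\varepsilon}$. Thus the iteration destroys accuracy that was already present, however its coefficients are chosen.

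The second result, Theorem 4.5, treats the full control problem. It covers nested schemes with bounded coefficients which solve the adjoint equation by products with the current stiffness matrix. If the control and the design equation are resolved to order $h^{2-t}$ on each of the last few levels, the optimal work in this class is of exact order $N\log N$.

The obstruction comes from the kinks of the basis functions. The blocks of the stiffness matrix $\mathbf A$ which couple levels $l$ and $l'$ decay like $2^{-|l-l'|/2}$. By duality, those of $\mathbf A^{-1}$ decay like $2^{-|l-l'|}$. A polynomial approximation of $\mathbf A^{-1}$ must therefore cancel the slowly decaying tails of all the powers of $\mathbf A$. We show that this is impossible at low degree unless the polynomial is almost constant. The main step is to prove that a certain entry of the resolvent has no zeros in a disc of fixed radius.

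The closest earlier result is due to Bornemann and Krause [BoK]. They proved that the cascadic multigrid method [BD], which is nested iteration with smoothing steps only, cannot be optimal in $L_2$ for linear elements. Smoothers do not reduce low frequency errors uniformly, whereas the iterations considered here do. We know of no earlier bound of this kind for nested iteration with an optimal preconditioner.

The lower bounds in [DEM] concern worst case matrices of given condition number, while our matrices are fixed and well conditioned. The linear complexity results for $L_2$ tracking in [LLSY] tie the regularization parameter to the mesh size, whereas it is fixed here and in [BK]. Multigrid convergence in other norms than the energy norm is studied in [MG]. Among our tools, the decay estimates of Section 2.3 are standard [X, Y], and sorting the wavelets by their distance from a singular set is borrowed from the theory of corner singularities [Ko].

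Section 2 fixes the wavelets and the discrete control problem. Section 3 proves the rigidity of polynomials of low degree, and Section 4 derives the two theorems. Section 5 shows what changes for $t>1/2$ and lists the cases that remain open.

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of all levels and data, and $a\sim b$ if also $b\lesssim a$. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. For a polynomial $q$, $\|q\|_1$ is the sum of the moduli of its coefficients.

## 2 Control Problems in Wavelet Coordinates

### 2.1 Wavelet Bases

Let $\Omega=(0,1)^n$ and $a(v,w)=\int_\Omega(\nabla v\cdot\nabla w+c_0vw)\,dx$. We take either $Y=H^1_0(\Omega)$ and $c_0=0$, or $Y=H^1(\Omega)$ and $c_0=1$. Let $V_j\subset Y$, $j\ge j_0$, be the space of continuous piecewise multilinear functions on the grid of width $2^{-j}$, and let $N_j=\dim V_j\sim2^{nj}$.

Let $\Psi=\{\psi_\lambda\}$ be a collection of wavelets with levels $|\lambda|\ge j_0$ such that $\{\psi_\lambda:|\lambda|\le j\}$ is a basis of $V_j$. Put $\mathbf D=\operatorname{diag}(2^{|\lambda|})$. We assume the following throughout.

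**(R)** $\|\mathbf x^T\Psi\|_{H^1}\sim\|\mathbf x\|$ and $\|\mathbf x^T\Psi\|_{L_2}\sim\|\mathbf D^{-1}\mathbf x\|$.

**(L)** $\operatorname{diam}\operatorname{supp}\psi_\lambda\lesssim2^{-|\lambda|}$.

**(T)** Let $\psi^0$ be the hat function on $[-1,1]$. There is a continuous, compactly supported, piecewise linear function $\psi^1=\psi$ with knots in $\frac12\mathbb Z$ such that $\int\psi=0$ and $\sum_k\psi(\cdot-k)\not\equiv0$. For large $l$, the wavelets of level $l$ whose supports meet $[\frac18,\frac78]^n$ are exactly those of the functions
$$c_{l,\iota}\,2^{(n/2-1)l}\prod_{\nu=1}^n\psi^{\iota_\nu}(2^{l-1}x_\nu-k_\nu),\qquad \iota\in\{0,1\}^n\setminus\{0\},\quad \mathbf k\in\mathbb Z^n,$$
whose supports meet this cube. Here $c_{l,\iota}\sim1$.

**Remark 2.1** The spline wavelets of order two from [CDF, DKU] used in [BK] have these properties. They may be scaled by powers of two or by the diagonal of the stiffness matrix. Apart from (R) and (L), nothing is assumed near the boundary or on the coarsest levels. The condition $\sum_k\psi(\cdot-k)\not\equiv0$ is in fact forced by (R). Otherwise a sum of $m^n$ neighboring translates of $\psi\otimes\psi^0\otimes\dots\otimes\psi^0$ would have squared $L_2$ norm $\mathcal O(m^{n-1})$.

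### 2.2 Optimality Conditions

Given $y_*\in L_2(\Omega)$ and a fixed $\omega>0$, the problem is to minimize
$$\tfrac12\|y-y_*\|_{L_2}^2+\tfrac\omega2\|u\|_U^2\qquad\text{subject to}\qquad a(y,v)=\langle u,v\rangle,\quad v\in Y.$$
Here $U$ is a dual Sobolev space of order $-t$, $0\le t\le1$, and we set $\sigma:=1-t$. For $|\lambda|,|\mu|\le j$ define
$$\mathbf A_j=(a(\psi_\lambda,\psi_\mu)),\qquad \mathbf M_j=((\psi_\lambda,\psi_\mu)_{L_2}),\qquad \mathbf b_j=((y_*,\psi_\lambda)_{L_2}).$$
By (R), the matrices $\mathbf A_j$, $\mathbf D\mathbf M_j\mathbf D$ and their inverses are uniformly bounded. As in [BK, (3.35)], the discrete optimality conditions are the state, adjoint and design equations
$$\mathbf A_j\mathbf y=\mathbf D^{-\sigma}\mathbf u,\qquad \mathbf A_j\mathbf p=\mathbf b_j-\mathbf M_j\mathbf y,\qquad \omega\mathbf R_j\mathbf u=\mathbf D^{-\sigma}\mathbf p.\tag{2.1}$$
We use exact load vectors $\mathbf b_j$ instead of truncating the expansion of $y_*$. The Riesz operators $\mathbf R_j$ may be any symmetric matrices with spectra in a fixed compact subinterval of $(0,\infty)$.

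Denote the solution of (2.1) by $(\bar{\mathbf y}^j,\bar{\mathbf u}^j,\bar{\mathbf p}^j)$. Elimination gives
$$\big(\omega\mathbf R_j+\mathbf D^{-\sigma}\mathbf A_j^{-1}\mathbf M_j\mathbf A_j^{-1}\mathbf D^{-\sigma}\big)\bar{\mathbf u}^j=\mathbf D^{-\sigma}\mathbf A_j^{-1}\mathbf b_j,\tag{2.2}$$
and the matrix on the left is uniformly positive definite and bounded.

For $t=0$ and $\mathbf R_j=(\mathbf D\mathbf M_j\mathbf D)^{-1}$, system (2.1) is the usual Galerkin discretization, whose control has $L_2$ error $\mathcal O(4^{-j}\|y_*\|_{L_2})$ [Hi]. For general $\sigma$, the Galerkin error of the adjoint equation in the norm $\|\mathbf D^{-\sigma}\cdot\|$ is of order $2^{-(1+\sigma)j}$. We therefore call a pair $(\mathbf u^j,\mathbf p^j)$ *$K$–accurate* if
$$\|\mathbf u^j-\bar{\mathbf u}^j\|+\|\omega\mathbf R_j\mathbf u^j-\mathbf D^{-\sigma}\mathbf p^j\|\le K\,2^{-(1+\sigma)j}\|y_*\|_{L_2}.\tag{2.3}$$
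The second term is the residual monitored by NIICG. The design equation and (2.3) imply
$$\|\mathbf D^{-\sigma}(\mathbf p^j-\bar{\mathbf p}^j)\|\lesssim K\,2^{-(1+\sigma)j}\|y_*\|_{L_2}.\tag{2.4}$$

### 2.3 Weighted Norms

Subscripts $ll'$ denote the block of a matrix belonging to levels $l$ and $l'$.

**Proposition 2.2** *For $l,l'\le j$,*
$$\|(\mathbf A_j)_{ll'}\|\lesssim2^{-|l-l'|/2},\qquad \|(\mathbf A_j^{-1})_{ll'}\|\lesssim2^{-|l-l'|}.\tag{2.5}$$
*The first bound also holds for the matrix $\mathbf A_j-c_0\mathbf M_j$. If $\mathbf r$ is supported on level $l'$, then*
$$\|\mathbf D^{-\sigma}\mathbf A_j^{-1}\mathbf r\|\lesssim2^{-\sigma l'}\|\mathbf r\|,\qquad0\le\sigma\le1.\tag{2.6}$$

**Proof:** Let $v$ and $w$ be combinations of wavelets of levels $l\le l'$ with coefficient vectors of norm one. The function $v$ is harmonic on each cell of level $l$. Integration by parts on these cells and inverse trace inequalities give
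$$\Big|\int\nabla v\cdot\nabla w\Big|\lesssim2^{l/2}\|\nabla v\|_{L_2}\,2^{l'/2}\|w\|_{L_2}\lesssim2^{(l-l')/2}.$$
The mass term is $\mathcal O(2^{-l-l'})$. This proves the first bound.

For $l'>j_0$, the function $(\mathbf A_j^{-1}\mathbf r)^T\Psi$ is $a$–orthogonal to $V_{l'-1}$. The boundary value problem on the cube is $H^2$–regular [G]. The Aubin–Nitsche argument and (R) therefore yield (2.6) for $\sigma=1$; for $l'=j_0$ this bound is trivial. Hölder's inequality gives (2.6) for the other values of $\sigma$. The case $\sigma=1$ implies the second bound in (2.5) for $l\le l'$, and the rest follows by symmetry. □

Let $\mathbf W=\operatorname{diag}(W_{|\lambda|})$ with $2^{-\theta}\le W_{l+1}/W_l\le2^\theta$. By (2.5) and the Schur test,
$$\|\mathbf W\mathbf A_j\mathbf W^{-1}\|\le C_\theta\quad\text{if }\theta<\tfrac12,\qquad \|\mathbf W\mathbf A_j^{-1}\mathbf W^{-1}\|\le C_\theta\quad\text{if }\theta<1.\tag{2.7}$$

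## 3 Polynomials of the Stiffness Matrix

### 3.1 Data Concentrated at a Grid Plane

The function $\sum_k\psi(\cdot-k)$ is $1$–periodic, piecewise linear with knots in $\frac12\mathbb Z$, nonzero, and of mean zero. Hence it has a nonzero value and a nonzero jump of the derivative at $0$. We can thus fix integers $k_0,k_1$ with
$$\psi(-k_0)\ne0,\qquad[\psi'](-k_1)\ne0,\tag{3.1}$$
where $[\cdot]$ denotes the jump.

Put $\xi=x_1-\frac12$. For a cube $B\subset\mathbb R^{n-1}$, consider the wavelets of level $l$ and type $(1,0,\dots,0)$ whose first factor is $\psi(2^{l-1}\xi-k)$ and whose hat factors are centered in $B$. Let $\mathbf 1_{l,k}[B]$ be the vector with entry $2^{-(l-1)(n-1)/2}$ at these wavelets and zero elsewhere. For $n=1$ this is a unit vector, and we set $|B|=1$.

Given a *source level* $L$ and a *test level* $i<L$, define
$$\mathbf r:=\mathbf 1_{L,k_0}\big[[\tfrac14,\tfrac34)^{n-1}\big],\qquad \mathbf e:=\mathbf 1_{i,k_1}[B_1],\quad B_1:=[\tfrac38,\tfrac58)^{n-1},\qquad\Delta:=L-i.$$
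Both vectors have norms that are constant and at most one. By (R) there is a unique $y_*\in L_2$ with $(y_*,\psi_\lambda)_{L_2}=r_\lambda$ for all $\lambda$. It satisfies
$$\|y_*\|_{L_2}\sim2^L,\qquad \mathbf b_j=\mathbf 0\ \ (j<L),\qquad \mathbf b_j=\mathbf r\ \ (j\ge L).\tag{3.2}$$

The hat functions sum to one. Away from the boundary of $B$, the vector $\mathbf 1_{l,k}[B]$ therefore represents, above $B$, the univariate function
$$\eta_{l,k}(\xi):=2^{(n-1)/2}c_{l,(1,0,\dots,0)}\,2^{-l/2}\psi(2^{l-1}\xi-k).$$
Let $i_0=\lfloor i/2\rfloor$ and $j\ge L$. Let $\mathbf G=(\int\eta_\lambda'\eta_\mu'\,d\xi)$ be the finite matrix indexed by the pairs $(l,k)$ with $i_0\le l\le j$ and $|k|\le2^{l-3}$. The first part of the proof of Proposition 2.2 gives $\|\mathbf G\|\lesssim1$. Put $\lambda_0=(L,k_0)$ and $\lambda_1=(i,k_1)$.

**Proposition 3.1** *Let $0<\beta<1$ and $0<\theta<\frac12$. There is $C$ such that, for large $L$, $\beta L\le i<L\le j$ and $1\le s\le L$,*
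$$\big|\mathbf e^T\mathbf A_j^s\mathbf r-|B_1|(\mathbf G^s)_{\lambda_1\lambda_0}\big|\le C^s2^{-\theta L}.\tag{3.3}$$

**Proof:** Write $\mathbf A=\mathbf A_j$. Let $\boldsymbol\Pi$ be the projection onto the levels $i_0,\dots,j$, and put $\tilde{\mathbf A}=\boldsymbol\Pi(\mathbf A-c_0\mathbf M_j)\boldsymbol\Pi$. By telescoping, $\mathbf e^T(\mathbf A^s-\tilde{\mathbf A}^s)\mathbf r$ is a sum of $s$ terms
$$\mathbf x^T\mathbf A(\mathbf I-\boldsymbol\Pi)\mathbf x'+c_0\,\mathbf x^T\mathbf M_j\boldsymbol\Pi\mathbf x',\qquad\mathbf x=\tilde{\mathbf A}^{s'}\mathbf e,\quad\mathbf x'=\mathbf A^{s-1-s'}\mathbf r.$$
The first bound in (2.7) holds for $\tilde{\mathbf A}$ as well. The first summand is therefore at most
$$2^{2\theta i_0}\|\mathbf D^{-\theta}\mathbf A\mathbf x\|\,\|\mathbf D^{-\theta}\mathbf x'\|\le C^s2^{\theta(2i_0-i-L)}\le C^s2^{-\theta L}$$
in modulus. The second is $\lesssim\|\mathbf x\|\,\|\mathbf D^{-\theta}\mathbf x'\|\le C^s2^{-\theta L}$.

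It remains to identify $\mathbf e^T\tilde{\mathbf A}^s\mathbf r$. This is a sum over chains of $s+1$ wavelets of levels at least $i_0$, starting at a wavelet of $\mathbf e$, in which consecutive supports overlap. By (L), every chain stays within distance $\mathcal O(L2^{-i_0})=o(1)$ of $\{\frac12\}\times B_1$. We may thus use the tensor products in (T) on all of $\mathbb R^n$ and replace $\mathbf r$ by $\mathbf 1_{L,k_0}[\mathbb R^{n-1}]$.

For a function $F$ of $\xi$ alone, $\int\nabla F\cdot\nabla\psi_\mu$ vanishes if $\psi_\mu$ has a factor $\psi$ in one of the variables $x_2,\dots,x_n$, since $\int\psi=0$. For the remaining wavelets it equals $2^{-(l-1)(n-1)/2}\int F'\eta_{l,k}'\,d\xi$. So $\tilde{\mathbf A}$ acts on the vectors $\mathbf 1_{l,k}[\mathbb R^{n-1}]$ as the univariate Gram matrix, and the chains do not reach the cutoff $|k|\le2^{l-3}$. Hence $\mathbf e^T\tilde{\mathbf A}^s\mathbf r=|B_1|(\mathbf G^s)_{\lambda_1\lambda_0}$. □

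### 3.2 A Resolvent Entry without Zeros

Consider the generating function
$$g(\zeta):=\big(\mathbf G(\mathbf I-\zeta\mathbf G)^{-1}\big)_{\lambda_1\lambda_0}=\sum_{s\ge0}g_s\zeta^s,\qquad g_s=(\mathbf G^{s+1})_{\lambda_1\lambda_0}.$$

**Proposition 3.2** *There are positive constants $\varrho_0,\Delta_0,C$ such that, for large $i$, $\Delta\ge\Delta_0$ and $j\ge L$, the function $g$ is holomorphic near the disc $|\zeta|\le\varrho_0$ and satisfies there*
$$|g(\zeta)|\gtrsim2^{-\Delta/2}e^{-C|\zeta|\Delta}.\tag{3.4}$$

**Proof:** *Step 1: Structure of $\mathbf G$.* Put $v_\lambda=\eta_\lambda(0)$ and $\kappa_\lambda=-[\eta_\lambda'](0)$. Assign $\lambda=(l,k)$ to the *shell*
$$\nu(\lambda)=l-\lfloor\log_2(1+|k|)\rfloor.$$
The support of $\eta_\lambda$ lies in $|\xi|\lesssim2^{-\nu(\lambda)}$. Its knots other than $0$ satisfy $|\xi|\gtrsim2^{-\nu(\lambda)}$. Consequently there is an integer $\nu_*\ge1$ such that, for $\nu(\lambda)\ge\nu(\mu)+\nu_*$, the only possible knot of $\eta_\mu$ in $\operatorname{supp}\eta_\lambda$ is $0$. Integration by parts then gives
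$$G_{\mu\lambda}=G_{\lambda\mu}=\kappa_\mu v_\lambda.\tag{3.5}$$

A superscript $\nu$ denotes the part of a vector in shell $\nu$. The numbers $v_\lambda,\kappa_\lambda$ vanish unless $|k|\lesssim1$. Together with (3.1), this gives
$$\|\mathbf v^\nu\|\lesssim2^{-\nu/2},\qquad\|\boldsymbol\kappa^\nu\|\lesssim2^{\nu/2},\qquad|v_{\lambda_0}|\sim2^{-L/2},\qquad|\kappa_{\lambda_1}|\sim2^{i/2}.$$
For a complex vector $\mathbf x$, set
$$S_\nu=\sum_{\nu'\ge\nu}(\mathbf v^{\nu'})^T\mathbf x^{\nu'},\qquad X_\nu=2^{-\nu/2}\|\mathbf x^\nu\|.$$
Use (3.5) for $|\nu-\nu'|\ge\nu_*$ and $\|\mathbf G\|\lesssim1$ for the other blocks. This yields
$$2^{-\nu/2}\big\|(\mathbf G\mathbf x)^\nu-S_{\nu+\nu_*}\boldsymbol\kappa^\nu\big\|\lesssim\sum_{\nu'<\nu+\nu_*}2^{\nu'-\nu}X_{\nu'}.\tag{3.6}$$

*Step 2: A continuity argument.* Let $\varrho_0\|\mathbf G\|\le\frac12$, and let $\mathbf x_0$ be the unit vector at $\lambda_0$ divided by $v_{\lambda_0}$. For $|\zeta|\le\varrho_0$ put
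$$\mathbf x=(\mathbf I-\zeta\mathbf G)^{-1}\mathbf x_0=\mathbf x_0+\mathbf z,\qquad\mathbf z=\zeta\mathbf G\mathbf x,$$
and write $\nu_0=\nu(\lambda_0)$. Suppose that for some $\zeta$
$$|S_{\nu_0}-1|\le\tfrac14,\qquad|S_\nu-S_{\nu+1}|\le\tfrac14|S_{\nu+1}|\quad(\nu<\nu_0).\tag{3.7}$$
Define $w_\nu=|S_\nu|$ for $\nu\le\nu_0$ and $w_\nu=(3/4)^{\nu-\nu_0}|S_{\nu_0}|$ for $\nu>\nu_0$. These weights are positive and satisfy $w_{\nu'}\le(4/3)^{|\nu-\nu'|}w_\nu$. Let
$$Z=\max_\nu2^{-\nu/2}\|\mathbf z^\nu\|/w_\nu,$$
which is finite because $\mathbf G$ is a finite matrix.

We have $X_\nu\lesssim(1+Z)w_\nu$ for all $\nu$. Also $|S_\nu|\lesssim(1+Z)w_\nu$. For $\nu\le\nu_0$ this is trivial, and for $\nu>\nu_0$ it follows by summing a geometric series. Since $4/3<2$, estimate (3.6) gives $Z\lesssim|\zeta|(1+Z)$. For small $\varrho_0$ we conclude that $Z\lesssim|\zeta|$.

Now $S_{\nu_0}-1=\sum_{\nu\ge\nu_0}(\mathbf v^\nu)^T\mathbf z^\nu$, and $S_\nu-S_{\nu+1}=(\mathbf v^\nu)^T\mathbf z^\nu$ for $\nu<\nu_0$. Therefore
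$$|S_{\nu_0}-1|\le C|\zeta|,\qquad|S_\nu-S_{\nu+1}|\le C|\zeta|\,|S_{\nu+1}|\quad(\nu<\nu_0).\tag{3.8}$$
Decrease $\varrho_0$ so that $C\varrho_0\le\frac18$. Only finitely many of the conditions (3.7) are nontrivial. The set of $\zeta$ satisfying them contains $0$ and is closed. By (3.8) it is also relatively open in the disc. Thus (3.7), (3.8) and $Z\lesssim|\zeta|$ hold on the whole disc.

*Step 3: Evaluation.* Let $\nu_1=\nu(\lambda_1)$. Then $\nu_0-\nu_1=\Delta+\mathcal O(1)$, so $\nu_1+\nu_*\le\nu_0$ for a suitable $\Delta_0$. For $\nu'<\nu_0$ we have $X_{\nu'}\lesssim|\zeta|w_{\nu'}$. Hence (3.6) yields
$$g(\zeta)=v_{\lambda_0}(\mathbf G\mathbf x)_{\lambda_1}=v_{\lambda_0}\kappa_{\lambda_1}S_{\nu_1+\nu_*}\big(1+\mathcal O(|\zeta|)\big).$$
By (3.8), $|S_{\nu_1+\nu_*}|\ge(1-C|\zeta|)^{\nu_0-\nu_1+1}$. After a final decrease of $\varrho_0$, this proves (3.4). □

**Corollary 3.3** *There is $c_1>0$ such that, for large $L$ and all $j\ge L$,*
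$$\|\mathbf r-\alpha\mathbf A_j\mathbf r\|\ge c_1\qquad\text{for all }\alpha\in\mathbb R.\tag{3.9}$$

**Proof:** Take $\Delta=\lceil\Delta_0\rceil$. Estimate (3.3) with $s=1$ and (3.4) with $\zeta=0$ give $|\mathbf e^T\mathbf A_j\mathbf r|\gtrsim1$, while $\mathbf e^T\mathbf r=0$. So the norm in (3.9) is $\gtrsim|\alpha|$. It is also at least $\|\mathbf r\|(1-|\alpha|\,\|\mathbf A_j\|)$. □

### 3.3 Rigidity of Polynomials of Low Degree

For $\theta>0$ define
$$|\mathbf x|_\theta:=\big\|\operatorname{diag}\big(2^{-\theta\max\{|\lambda|-i,0\}}\big)\mathbf x\big\|.$$
By (2.7), $\mathbf A_j$ is uniformly bounded in this norm for $\theta<\frac12$, and $\mathbf A_j^{-1}$ is uniformly bounded for $\theta<1$. For vectors on levels at most $j$ and $\theta\le\tau\le\sigma$, comparing the weights gives
$$|\mathbf e^T\mathbf x|\le|\mathbf x|_\tau\le|\mathbf x|_\theta\le\|\mathbf x\|\le2^{\theta(j-i)}|\mathbf x|_\theta,\qquad|\mathbf r|_\theta\le2^{-\theta\Delta},\tag{3.10}$$
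$$|\mathbf x|_\tau\le2^{\sigma j-\tau(j-i)}\|\mathbf D^{-\sigma}\mathbf x\|.\tag{3.11}$$

The next result says that $q(\mathbf A_j)\mathbf r$ can be much smaller than $2^{-\Delta/2}$ in such a norm only if $q$ is almost constant.

**Proposition 3.4** *Let $0<\beta<1$, $\frac12<\tau<1$, $i=\lceil\beta L\rceil$ and*
$$\delta=\min\{(\tau-\tfrac12)(1-\beta),\ \beta/4\}.$$
*For every $\varepsilon\in(0,\delta]$ there is $c>0$ such that, for large $L$, all $j\ge L$ and all polynomials $q$ of degree at most $cL$,*
$$\|q-q(0)\|_1\le2^{\varepsilon L}\Big(2^{\Delta/2}|q(\mathbf A_j)\mathbf r|_\tau+2^{-\delta L}|q(0)|\Big).\tag{3.12}$$

**Proof:** Let $q(X)=\sum_{s=0}^mq_sX^s$ with $m\le L$, and set $q_s=0$ for $s>m$. Put $\mathbf x=q(\mathbf A_j)\mathbf r$. For $0\le k<m$ we use the identity
$$\mathbf e^T\mathbf A_j^{-k}\mathbf x=\sum_{s=0}^mq_s\,\mathbf e^T\mathbf A_j^{s-k}\mathbf r.$$
The left side is at most $C^k|\mathbf x|_\tau$ in modulus, because $\mathbf A_j^{-1}$ is bounded in $|\cdot|_\tau$. For the same reason, $|\mathbf e^T\mathbf A_j^{s-k}\mathbf r|\le C^{k+1}2^{-\tau\Delta}$ for $s\le k$. For $s>k$ we apply (3.3) with $\theta=\frac12-\frac\beta4$.

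Both $2^{-\tau\Delta}$ and $2^{-\theta L}$ are $\lesssim2^{-\Delta/2-\delta L}$. The numbers $E_k:=\sum_{s\ge0}g_sq_{k+1+s}$ therefore satisfy
$$|E_k|\le C^{m+1}\big(|\mathbf x|_\tau+2^{-\Delta/2-\delta L}\|q\|_1\big),\qquad0\le k<m,$$
and they vanish for $k\ge m$.

This is a triangular Toeplitz system for $q_1,\dots,q_m$. With $1/g(\zeta)=\sum_sh_s\zeta^s$, its solution is
$$q_{k+1}=\sum_{s\ge0}h_sE_{k+s}.$$
Choose $\varrho\le\min\{\varrho_0,1\}$ with $e^{C\varrho}\le2^{\varepsilon/2}$, where $C$ is the constant in (3.4). Since $g$ has no zeros in $|\zeta|\le\varrho$, Cauchy's estimate gives $|h_s|\lesssim2^{\Delta/2}2^{\varepsilon L/2}\varrho^{-s}$. Hence
$$\|q-q(0)\|_1\le C_\varepsilon^{m+1}2^{\varepsilon L/2}\big(2^{\Delta/2}|\mathbf x|_\tau+2^{-\delta L}\|q\|_1\big).$$
For $m\le cL$ with small $c$ and large $L$, the factor in front is at most $\frac12 2^{\varepsilon L}$. Write $\|q\|_1=|q(0)|+\|q-q(0)\|_1$. Since $\varepsilon\le\delta$, the last term can be absorbed on the left. □

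## 4 The Complexity of Nested Iteration

### 4.1 A Single Level

We first consider the equation $\mathbf A_J\mathbf x=\mathbf b_J$. If $y_*$ is orthogonal to $V_{J-1}$, all coarser Galerkin solutions vanish, and nested iteration starts level $J$ from zero. By (2.6), this initial guess differs from the Galerkin solution by $\mathcal O(4^{-J}\|y_*\|_{L_2})$ in $L_2$.

**Theorem 4.1** *Assume (R), (L), (T). There is $\rho_0>0$ with the following property. For every $\varepsilon>0$ there is $c>0$ such that, for all large $J$, there is a nonzero $y_*\in L_2$ orthogonal to $V_{J-1}$ for which every*
$$\mathbf x\in\operatorname{span}\{\mathbf b_J,\mathbf A_J\mathbf b_J,\dots,\mathbf A_J^m\mathbf b_J\},\qquad m\le cJ,$$
*with $\|\mathbf b_J-\mathbf A_J\mathbf x\|\le\rho_0\|\mathbf b_J\|$ satisfies*
$$\|(\mathbf x-\mathbf A_J^{-1}\mathbf b_J)^T\Psi\|_{L_2}\ge2^{-(3/2+\varepsilon)J}\|y_*\|_{L_2}.\tag{4.1}$$

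**Proof:** We may assume $\varepsilon<\frac12$. Take the data (3.2) with $L=J$, and let $\rho_0=c_1/2$. Choose $\beta,\tau$ with $(\tau-\frac12)(1-\beta)\ge\frac12-\frac\varepsilon2$.

Write $\mathbf x=q(\mathbf A_J)\mathbf r$, and suppose that $\|\mathbf D^{-1}\mathbf x\|\le2^{-(1/2+\varepsilon)J}$. Then (3.11) with $\sigma=1$ gives
$$2^{\Delta/2}|\mathbf x|_\tau\lesssim2^{-\varepsilon J/2}.$$
Let $\delta'=\min\{\delta,\varepsilon/2\}$, and apply Proposition 3.4 with $\delta'/3$ in place of $\varepsilon$. Decrease $c$ so that $\|\mathbf A_J\|^s\le2^{\delta'J/3}$ for $s\le m$. We obtain
$$\|\mathbf x-q(0)\mathbf r\|\lesssim2^{-\delta'J/3}(1+|q(0)|).$$
The residual bound implies $\|\mathbf x\|\lesssim1$, so $q(0)$ is bounded. Consequently $\|\mathbf r-q(0)\mathbf A_J\mathbf r\|\le c_1/2+o(1)$, which contradicts (3.9).

Hence $\|\mathbf D^{-1}\mathbf x\|>2^{-(1/2+\varepsilon)J}$. On the other hand, $\|\mathbf D^{-1}\mathbf A_J^{-1}\mathbf r\|\lesssim2^{-J}$ and $\|y_*\|_{L_2}\sim2^J$. This proves (4.1) up to a constant, which is absorbed by running the argument with $\varepsilon/2$. □

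**Remark 4.2** The exponent $3/2$ is sharp. For any $y_*\in L_2$, the residual $\mathbf r'$ of the Galerkin solution from level $J-1$ is supported on level $J$, and $\|\mathbf r'\|\lesssim2^{-J}\|y_*\|_{L_2}$. The CG correction after $m$ steps is $q(\mathbf A_J)\mathbf r'$ with $\|q\|_1\le C^m$, since the roots of the residual polynomial lie in the spectral interval of $\mathbf A_J$. By (2.7), the correction has $L_2$ norm at most $C_\theta^{m+1}2^{-(1+\theta)J}\|y_*\|_{L_2}$ for every $\theta<\frac12$. For $m\le c_\varepsilon J$, the $L_2$ error is therefore $\mathcal O(2^{-(3/2-\varepsilon)J}\|y_*\|_{L_2})$.

### 4.2 Nested Schemes

In (2.1), the adjoint state enters the other equations only through $\mathbf D^{-\sigma}\mathbf p$. The following definition keeps this feature and places almost no restriction on the treatment of state and control.

**Definition 4.3** *Let $\Lambda\ge1$. A* one–way $\Lambda$–bounded scheme *visits the levels $j=j_0,\dots,J$ once, in this order. It works with* adjoint vectors *and* auxiliary vectors. *At the start of level $j$ it has the adjoint vectors $\mathbf b_j$ and $\mathbf p^{j-1}$, where $\mathbf p^{j_0-1}=\mathbf 0$, and all earlier auxiliary vectors. Vectors from earlier levels are padded with zeros. A* step *creates one of the following:*

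*(S1) $\alpha\mathbf x+\alpha'\mathbf x'$ from two vectors of the same kind, with $|\alpha|,|\alpha'|\le\Lambda$; the result is of that kind;*

*(S2) the adjoint vector $\mathbf A_j\mathbf x$ from an adjoint vector $\mathbf x$;*

*(S3) the auxiliary vector $\mathbf T\mathbf D^{-\sigma}\mathbf x$ from an adjoint vector $\mathbf x$;*

*(S4) a vector $\mathbf T\mathbf w$ of either kind from an auxiliary vector $\mathbf w$.*

*Here $\mathbf T$ is any matrix with $\|\mathbf T\|\le\Lambda$. All choices may depend on the data in any way. Level $j$ ends with the selection of an adjoint vector $\mathbf p^j$ and an auxiliary vector $\mathbf u^j$. Each step on level $j$ is charged $N_j$ operations.*

**Remark 4.4** States, controls, and their residuals and search directions are auxiliary vectors. An exact state solve is a single step (S4). The adjoint equation may be treated by CG, Richardson or Chebyshev iterations, with restarts and with warm or cold starts.

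NIICG, with any tolerances, is of this form as long as its outer CG coefficients stay bounded, as they do for exact products. Its updated outer residual equals $\omega\mathbf R_j\mathbf u^j-\mathbf D^{-\sigma}\mathbf p^j$, where $\mathbf p^j$ is a linear combination of the adjoint solutions computed on that level.

**Theorem 4.5** *Assume (R), (L), (T), and let $0\le t<\frac12$ and $\omega>0$.*

*(a) For all $K,\Lambda\ge1$ there are $k_*\in\mathbb N$ and $c>0$ such that, for every large $J$, there is a target $y_*\in L_2$ with the following property. Every one–way $\Lambda$–bounded scheme whose output is $K$–accurate on the levels $J-k_*,\dots,J$ takes at least $cJ$ steps on these levels. Its work is therefore $\gtrsim N_J\log N_J$.*

*(b) For some $\Lambda$ there is a one–way $\Lambda$–bounded scheme which, for every $y_*\in L_2$, is $1$–accurate on every level $j$ after $\mathcal O(j)$ steps on that level. If $\mathbf R_j$ or $\mathbf R_j^{-1}$ can be applied in $\mathcal O(N_j)$ operations, its total arithmetic cost is $\mathcal O(N_J\log N_J)$.*

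**Proof of (a):** We have $\sigma=1-t>\frac12$. Put $L=J-k_*$, with $k_*$ to be fixed shortly, and take the data (3.2). All vectors on the levels below $L$ vanish.

*Step 1: Consequences of accuracy.* By (2.2), (2.6) and (2.1),
$$\|\bar{\mathbf u}^j\|+\|\bar{\mathbf y}^j\|+\|\mathbf D^{-\sigma}\bar{\mathbf p}^j\|\lesssim2^{-\sigma L},\qquad j\ge L.$$
Together with (2.4), this gives
$$\|\mathbf D^{-\sigma}\mathbf p^j\|\lesssim K2^{-\sigma L},\qquad L\le j\le J.\tag{4.2}$$
On the finest level, (2.4) also gives $\|\mathbf p^J-\bar{\mathbf p}^J\|\lesssim K2^{L-J}$. Since $\mathbf r-\mathbf A_J\bar{\mathbf p}^J=\mathbf M_J\bar{\mathbf y}^J$, it follows that
$$\|\mathbf r-\mathbf A_J\mathbf p^J\|\le C_1\big(K2^{-k_*}+2^{-\sigma L}\big),\tag{4.3}$$
with $C_1$ independent of $k_*$. Fix $k_*$ so that $C_1K2^{-k_*}\le c_1/2$.

*Step 2: Choice of parameters.* In Proposition 3.4 take $\beta=\frac12$ and $\tau=\min\{\sigma,\frac34\}$. Then $\delta=\frac12(\tau-\frac12)\le\frac18$. Let $\varepsilon\in(0,\delta]$ be small, to be fixed at the end, and put $\theta=\frac12-\varepsilon$.

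Write $F\preccurlyeq G$ if $F\le2^{C_*\varepsilon L}G$ for large $L$, where $C_*$ depends only on $k_*$. Suppose that the scheme takes $m\le cL$ steps on the levels $L,\dots,J$. We choose $c=c(\varepsilon)$ so small that Proposition 3.4 applies and all factors $C^{m+1}$ below are at most $2^{\varepsilon L}$. From (4.2) and (3.11) we obtain
$$|\mathbf p^j|_\tau\preccurlyeq2^{-\Delta/2-\delta L},\qquad L\le j\le J.\tag{4.4}$$

*Step 3: The form of the adjoint vectors.* We claim that all adjoint vectors $\mathbf x$ and auxiliary vectors $\mathbf w$ satisfy
$$\|\mathbf D^{-\theta}\mathbf x\|\le C^{m+1}2^{-\theta L},\qquad\|\mathbf w\|\le C^{m+1}2^{-\theta L}.$$
Indeed, $\|\mathbf D^{-\theta}\mathbf r\|\le2^{-\theta L}$, and each step multiplies the largest of these quantities by at most a constant. For (S2) this is (2.7). For (S3) it follows from $\sigma>\theta$, and for (S1) and (S4) it is immediate.

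A second induction over the steps on level $j$ now gives
$$\mathbf p^j=P_j(\mathbf A_j)\mathbf p^{j-1}+Q_j(\mathbf A_j)\mathbf r+\mathbf z^j,\tag{4.5}$$
where $\mathbf z^j$ collects the contributions of (S4). The polynomials have degrees at most $m$, and
$$\|P_j\|_1+\|Q_j\|_1\preccurlyeq1,\qquad\|\mathbf z^j\|\preccurlyeq2^{-\theta L}\preccurlyeq2^{-\Delta/2-\delta L}.$$
The last inequality uses $\Delta\le L/2$ and $\delta\le\frac18$.

*Step 4: The iterates stay close to multiples of $\mathbf r$.* We show by induction over $j=L-1,\dots,J$ that
$$\mathbf p^j=\alpha_j\mathbf r+\mathbf d^j,\qquad|\alpha_j|\preccurlyeq1,\qquad|\mathbf d^j|_\theta\preccurlyeq2^{-\Delta/2-\delta L}.\tag{4.6}$$
For $j=L-1$ take $\alpha_j=0$ and $\mathbf d^j=\mathbf 0$. Given (4.6) for $j-1$, equation (4.5) becomes
$$\mathbf p^j=q(\mathbf A_j)\mathbf r+\mathbf z,\qquad q=\alpha_{j-1}P_j+Q_j,\qquad\mathbf z=P_j(\mathbf A_j)\mathbf d^{j-1}+\mathbf z^j.$$
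Here $\|q\|_1\preccurlyeq1$. Since $\mathbf A_j$ is bounded in $|\cdot|_\theta$, we also have $|\mathbf z|_\theta\preccurlyeq2^{-\Delta/2-\delta L}$. By (4.4) and (3.10),
$$|q(\mathbf A_j)\mathbf r|_\tau\le|\mathbf p^j|_\tau+|\mathbf z|_\theta\preccurlyeq2^{-\Delta/2-\delta L}.$$
Proposition 3.4 therefore yields $\|q-q(0)\|_1\preccurlyeq2^{-\delta L}$. Set $\alpha_j=q(0)$ and $\mathbf d^j=(q-q(0))(\mathbf A_j)\mathbf r+\mathbf z$. Then
$$|\mathbf d^j|_\theta\preccurlyeq2^{-\delta L}2^{-\theta\Delta}+|\mathbf z|_\theta\preccurlyeq2^{-\Delta/2-\delta L}.$$
Each of the $k_*+1$ induction steps costs a bounded number of factors $2^{\varepsilon L}$. This proves (4.6).

*Step 5: Conclusion.* By (3.10) and (4.6), $\|\mathbf d^J\|\le2^{(C_*\varepsilon-\delta)L}$. Fix $\varepsilon$ with $C_*\varepsilon<\delta$. Then (4.3) gives
$$\|\mathbf r-\alpha_J\mathbf A_J\mathbf r\|\le c_1/2+o(1),$$
which contradicts (3.9). Hence $m>cL$. Every step costs at least $N_L\sim N_J$ operations, and the assertion follows. □

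**Proof of (b):** By (2.2), the block matrix of (2.1) and its inverse are uniformly bounded. Richardson's iteration for the normal equations, with a fixed small step size, therefore contracts the Euclidean error in $(\mathbf y,\mathbf u,\mathbf p)$ by a fixed factor. Starting from zero, the error is $\lesssim\|y_*\|_{L_2}$. So $\mathcal O(j)$ iterations give (2.3) with $K=1$.

Regard $\mathbf p$ and the residual of the adjoint equation as adjoint vectors, and all other vectors as auxiliary. Since $\mathbf M_j=(\mathbf M_j\mathbf D^\sigma)\mathbf D^{-\sigma}$ with $\|\mathbf M_j\mathbf D^\sigma\|\lesssim1$, each iteration consists of a bounded number of steps (S1)–(S4).

The matrices $\mathbf A_j$ and $\mathbf M_j$ are applied in $\mathcal O(N_j)$ operations by the fast wavelet transform [BK, Remark 4.1]. If only $\mathbf R_j^{-1}$ is cheap to apply, we first multiply the design equation by it. Finally, $\sum_{j\le J}jN_j\lesssim JN_J$. □

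**Remark 4.6** The proof of (a) uses accuracy only through (4.2) and (4.3). Both also follow from (2.4) with $\mathbf A_j^{-1}\mathbf b_j$ in place of $\bar{\mathbf p}^j$. The lower bound thus holds for a single elliptic equation as well. In particular, nested wavelet–preconditioned CG cannot achieve $L_2$ error $\mathcal O(4^{-j}\|y_*\|_{L_2})$ on every level, for all right hand sides $y_*\in L_2$, at linear cost.

## 5 Range of the Results

The restriction $\sigma>\frac12$ corresponds to a real change in the behavior of the adjoint equation.

**Proposition 5.1** *Let $0\le\sigma<\frac12$. Nested iteration for $\mathbf A_j\mathbf x=\mathbf b_j$ achieves*
$$\|\mathbf D^{-\sigma}(\mathbf x^j-\mathbf A_j^{-1}\mathbf b_j)\|\lesssim2^{-(1+\sigma)j}\|y_*\|_{L_2}$$
*on all levels with a bounded number of Richardson steps per level, applied to the normal equations for $\hat{\mathbf A}_j=\mathbf D^{-\sigma}\mathbf A_j\mathbf D^\sigma$. For sufficiently small $\sigma$, Richardson steps for $\mathbf A_j$ itself suffice.*

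**Proof:** By (2.7), $\hat{\mathbf A}_j$ and its inverse are uniformly bounded. The first iteration therefore contracts uniformly in the norm $\|\mathbf D^{-\sigma}\cdot\|$. For $\sigma\le\frac14$, (2.5) gives
$$\|\hat{\mathbf A}_j-\mathbf A_j\|\lesssim\sum_{k\in\mathbb Z}2^{-|k|/2}|2^{\sigma k}-1|\lesssim\sigma,$$
so the second iteration also contracts in this norm when $\sigma$ is small.

By (2.6) and the residual bound in Remark 4.2, consecutive Galerkin solutions differ by $\mathcal O(2^{-(1+\sigma)j}\|y_*\|_{L_2})$ in this norm. Reducing the error by the factor $2^{-2-\sigma}$ on each level proves the claim by induction. □

The rescaled iteration is not a polynomial method in $\mathbf A_j$. We do not decide whether polynomial methods suffice for every $\sigma<\frac12$, nor what happens at $\sigma=\frac12$. Our lower bounds also make no statement about smooth targets, wavelets of higher order, or schemes that are accurate on the finest level only.

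Finally, the bounds concern the solver and not the boundary value problem. Full multigrid reaches second order $L_2$ accuracy for a single elliptic equation at linear cost [Ha]. It does so by returning to the coarse levels, a step which Definition 4.3 does not allow for the adjoint equation and which an optimal wavelet preconditioner cannot replace.

## References

[BD] F.A. Bornemann, P. Deuflhard, The cascadic multigrid method for elliptic problems, Numer. Math. 75 (1996), 135–152.

[BoK] F.A. Bornemann, R. Krause, Classical and cascadic multigrid – a methodical comparison, Preprint SC 96-25, Konrad-Zuse-Zentrum Berlin, 1996.

[BPX] J.H. Bramble, J.E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990), 1–22.

[BK] C. Burstedde, A. Kunoth, Fast iterative solution of elliptic control problems in wavelet discretization, J. Comput. Appl. Math. 196 (2006), 299–319. Numbers refer to the preprint of September 2005.

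[CDF] A. Cohen, I. Daubechies, J.-C. Feauveau, Biorthogonal bases of compactly supported wavelets, Comm. Pure Appl. Math. 45 (1992), 485–560.

[DK] W. Dahmen, A. Kunoth, Multilevel preconditioning, Numer. Math. 63 (1992), 315–344.

[DKU] W. Dahmen, A. Kunoth, K. Urban, Biorthogonal spline wavelets on the interval – Stability and moment conditions, Appl. Comput. Harmon. Anal. 6 (1999), 132–196.

[DEM] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[G] P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.

[Ha] W. Hackbusch, Multi-Grid Methods and Applications, Springer, 1985.

[Hi] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005), 45–61.

[Ko] V.A. Kondrat'ev, Boundary value problems for elliptic equations in domains with conical or angular points, Trans. Moscow Math. Soc. 16 (1967), 227–313.

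[LLSY] U. Langer, R. Löscher, O. Steinbach, H. Yang, State-based nested iteration solution of optimal control problems with PDE constraints, arXiv:2505.19062.

[MG] Convergence of multigrid methods in $L^p$- and $W^{1,p}$-norms, Preprint, arXiv:2612.47065.

[X] J. Xu, Iterative methods by space decomposition and subspace correction, SIAM Review 34 (1992), 581–613.

[Y] H. Yserentant, On the multi-level splitting of finite element spaces, Numer. Math. 49 (1986), 379–412.
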